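\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\X}{\mathbf X}
\newcommand{\RU}{\mathbf U}
\newcommand{\UE}{\widehat U}
\newcommand{\XE}{\widehat X}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Deconvolution of an integrator with binary input:\\
an elementary proof of the asymptotic error rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fagnani and Fosson proposed two on-line decoders, the One State and the Two
States algorithms, for an integrator driven by independent uniform bits and
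observed in independent Gaussian noise. Their main theorem says that, at every
noise level, the Bit Error Rate of each decoder converges, and that the error
rate conditioned on the input has the same limit for almost every input. We
give a short, self-contained proof, which treats the two decoders together and
uses no ergodic theorem.
\end{abstract}

\section{Introduction}

Recovering the input of a convolution system from noisy samples of its output
is an ill-posed problem. When the input takes finitely many values, it can be
read as a decoding problem. Fagnani and Fosson developed this viewpoint for the
integrator in \cite{ff08,ff10}. By keeping only one or two states in the
forward recursion of the BCJR algorithm \cite{bcjr}, they obtained two causal
decoders with constant cost per bit.

The main theorem of \cite{ff10} concerns long transmissions of independent
uniform bits in Gaussian noise of any positive variance. For each decoder, the
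Bit Error Rate (BER) converges to an integral against the unique invariant
measure of a Markov process, and the Conditional Bit Error Rate (CBER) has the
same limit for almost every input. The argument in \cite{ff10} treats the
decoders separately. For the Two States algorithm it computes the transition
kernel case by case, checks a drift inequality on four regions, and proves the
Feller property and irreducibility. It then passes to a Markov chain in random
environment, studies the ergodicity of the extended process, and removes the
exceptional initial states left by the Ergodic Theorem. Related analyses of
such decoders, through Markov processes and iterated random functions, appear
in \cite{ft10,thesis,f13}; our detailed comparison is with \cite{ff10} only.
General ergodic results for chains in random environments can be found in
\cite{lr,truquet}.

In this note we prove the whole theorem without those steps. Two observations
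make this possible.
\begin{itemize}
\item If the probability stored by the Two States algorithm is replaced by its
log-odds, the new log-odds is, up to sign, the larger of two affine functions
of the noise. The One State algorithm follows the same rule with the log-odds
frozen. A drift inequality and a lower bound for the kernel can be read off
this recursion, without computing the kernel.
\item The CBER is the average over the noise of the observed fraction of wrong
bits. It is therefore enough to prove that this fraction converges almost
surely, and a variance estimate does so. The random environment is not needed.
\end{itemize}
The proof also gives exponential convergence to the invariant measure from
every initial state, and an $O(1/K)$ rate for the BER on $K$ bits.

The general tools are classical. Log-likelihood ratios are standard in decoding
\cite{ru}. That a drift inequality and a local lower bound imply exponential
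convergence is Harris' theorem \cite{harris,mt}, of which Hairer and Mattingly
gave a short proof \cite{hm}. We prove the case we need by Doeblin's
subtraction of a common part, carried out within an invariant class of
measures, a device familiar from coupling arguments in dynamics (see, e.g.,
\cite{young}). Passing from a variance bound to almost sure convergence along
the squares is Rajchman's argument. Our contribution is the common recursion,
the two estimates drawn from it, and the resulting proof.

Sections 2 and 3 describe the model and the decoders. Section 4 contains the
analysis. The Appendix proves the lower bound and records explicit formulas.

\subsection{Notation}
We write $\Prob$ and $\E$ for probability and mean, and p.m.\ for probability
measure. For a transition kernel $P$, a p.m.\ $\mu$ and a function $f\ge0$, we
put $\mu f=\int f\,d\mu$, $Pf(s)=\int f(s')P(s,ds')$ and
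$\mu P=\int P(s,\cdot)\,\mu(ds)$. The total variation distance is
$\|\mu_1-\mu_2\|=\sup_F|\mu_1(F)-\mu_2(F)|\le1$; it bounds $|\mu_1f-\mu_2f|$
whenever $0\le f\le1$. The Dirac mass at $x$ is $\delta_x$. Constants may
depend on the noise variance and on the decoder.

\section{Statement of the problem}

\subsection{The model}
As in \cite{ff10}, the sampling time is normalized to $1$. The input
$\RU=(U_0,U_1,\dots)$, the state and the measured output are related by
\[
X_0=0,\qquad X_{k+1}=X_k+U_k,\qquad Y_{k+1}=X_{k+1}+N_{k+1}\qquad(k\ge0).
\]
The following hypotheses hold throughout.
\begin{assumption}
The $U_k$ are independent and uniform on $\{0,1\}$. We denote by $\pi$ the law
of $\RU$ on $\{0,1\}^{\N}$.
\end{assumption}
\begin{assumption}
The $N_k$ are independent Gaussian variables with mean $0$ and variance
$\sigma^2>0$, and they are independent of $\RU$.
\end{assumption}

\subsection{Error evaluation}
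A decoder produces an estimate $\UE_k\in\{0,1\}$ of $U_k$ from
$Y_1,\dots,Y_{k+1}$. Let
\[
I_k=\one\{\UE_k\ne U_k\},\qquad \bar I_K=\frac1K\sum_{k=0}^{K-1}I_k .
\]
The BER and the CBER on the first $K$ bits are
\[
\Prob_b(e)=\E(\bar I_K),\qquad \Prob_b(e|\RU)=\E(\bar I_K\,|\,\RU).
\]
We want their limits as $K\to\infty$.

\section{The Decoding Algorithms}
Both algorithms are taken from \cite[Section 3]{ff10}. Ties in the comparisons
below have probability zero.

\subsection{One State Algorithm}
The decoder stores an integer $\XE_k$, with $\XE_0=0$, and sets
\[
\UE_k=\one\{Y_{k+1}>\XE_k+\tfrac12\},\qquad \XE_{k+1}=\XE_k+\UE_k .
\]

\subsection{Two States Algorithm}
The decoder stores a pair $(A_k,\XE_k)\in[0,1]\times\Z$, with
$(A_0,\XE_0)=(1,0)$. It assigns probability $A_k$ to the state $\XE_k$ and
$1-A_k$ to $\XE_k+1$. Given $(A_k,\XE_k)=(\alpha,x)$, let
\[
f_j=\exp\Big(-\frac{(Y_{k+1}-x-j)^2}{2\sigma^2}\Big),\qquad j=0,1,2.
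\]
The estimated bit is
\begin{equation}\label{bit}
\UE_k=\one\{\alpha f_1+(1-\alpha)f_2>\alpha f_0+(1-\alpha)f_1\}.
\end{equation}
The states $x,x+1,x+2$ receive the weights $w_0=\alpha f_0$, $w_1=f_1$,
$w_2=(1-\alpha)f_2$, and the lightest is discarded. It is never the middle one,
since $w_0w_2<w_1^2$. Thus
\begin{equation}\label{update}
(A_{k+1},\XE_{k+1})=
\begin{cases}
\big(w_1/(w_1+w_2),\;x+1\big)&\text{if }w_2>w_0,\\
\big(w_0/(w_0+w_1),\;x\big)&\text{otherwise.}
\end{cases}
\end{equation}

\section{Theoretic Analysis}
Every statement in this section holds for both algorithms and for every
$\sigma>0$.

\subsection{A common Markov process}
Let $D_k=\XE_k-X_k$ and $S_k=(T_k,D_k)$, where
\[
T_k=1\quad\text{(One State)},\qquad
T_k=\sigma^2\log\frac{1-A_k}{A_k}\quad\text{(Two States)}.
\]
The state space $\X$ is $\{1\}\times\Z$ in the first case and
$[-\infty,+\infty]\times\Z$ in the second. Up to a bijective change of
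coordinates, $S_k$ is the process $D_k$, respectively $(A_k,D_k)$, studied in
\cite{ff10}.

Consider one step, from $S_k=s=(t,d)$ to $S_{k+1}=S'=(T',D')$. Write $U=U_k$,
$N=N_{k+1}$, $B=\XE_{k+1}-\XE_k$ and
\[
Z=Y_{k+1}-\XE_k-1=U+N-d-1 .
\]
For the Two States algorithm, with $\alpha=A_k$, put
\begin{equation}\label{L}
\begin{aligned}
L_0&=\sigma^2\log(w_0/w_1)=\sigma^2\log\alpha-Z-\tfrac12,\\
L_1&=\sigma^2\log(w_2/w_1)=\sigma^2\log(1-\alpha)+Z-\tfrac12,
\end{aligned}
\end{equation}
where $\log0=-\infty$. Then \eqref{update} reads
\begin{equation}\label{T}
(B,T')=(1,L_1)\ \text{ if }L_1>L_0,\qquad (B,T')=(0,-L_0)\ \text{ otherwise.}
\end{equation}
Note that $L_1-L_0=2Z+t$. For the One State algorithm, $B=1$ exactly when
$2Z+1>0$. Hence, for both algorithms,
\begin{equation}\label{D}
B=\one\{2Z+t>0\},\qquad D'=d+B-U .
\end{equation}

Both $S_{k+1}$ and $I_k$ are fixed functions of $(S_k,U_k,N_{k+1})$; for $I_k$,
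observe that $f_j=\exp(-(Z+1-j)^2/2\sigma^2)$. Moreover $(U_k,N_{k+1})$ is
independent of $\mathcal F_k=\sigma(U_0,\dots,U_{k-1},N_1,\dots,N_k)$. So
$(S_k)$ is a homogeneous Markov process. If $P$ is its kernel and $q(s)$ is the
probability of a wrong bit in a step from $s$, then
\begin{equation}\label{markov}
\E(I_k\,|\,\mathcal F_j)=(P^{k-j}q)(S_j),\qquad j\le k.
\end{equation}

\subsection{Two estimates on the kernel}
For $s=(t,d)$ define
\[
r(s)=\max\{|d|,\tfrac23|t|\},\qquad V(s)=e^{r(s)}\in[1,+\infty].
\]

\begin{lemma}[Drift]\label{drift}
$PV(s)<\infty$ for every $s\in\X$, and $PV\le\frac34V+C$ for some constant
$C>0$.
\end{lemma}

\begin{proof}
Let $W=|N|+2+\sigma^2$, so that $\E(e^W)<\infty$. We first show that
\begin{equation}\label{Tbound}
|T'|\le|d|+W .
\end{equation}
This is clear for the One State algorithm. For the Two States algorithm,
$|T'|=|\max\{L_0,L_1\}|$ by \eqref{T}. One of $\alpha$ and $1-\alpha$ is at
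least $\frac12$, so \eqref{L} gives
\[
-|Z|-\tfrac12-\sigma^2\log2\le\max\{L_0,L_1\}\le|Z| .
\]
As $|Z|\le|d|+|N|+1$, \eqref{Tbound} follows. Together with $|D'|\le|d|+1$, it
shows that $PV(s)<\infty$, even if $t$ is infinite.

Now let $t$ be finite, since otherwise $V(s)=\infty$. Let $\eta=U$ if $d\ge0$
and $\eta=1-U$ if $d<0$; it is a uniform bit. If $|d|>\frac12|t|+|N|+1$, then
$2Z+t$ has the sign of $-d$, and \eqref{D} gives $|D'|=|d|-\eta$. If not, then
$|D'|\le|d|+1\le\frac12|t|+W$. Since $\frac12|t|\le\frac34r(s)$, these two
cases and \eqref{Tbound} yield
\[
r(S')\le\max\{\,r(s)-\eta,\ \tfrac34r(s)+W\,\}.
\]
Exponentiating and taking the mean,
\[
PV\le\frac{1+e^{-1}}2\,V+\E(e^W)\,V^{3/4}.
\]
The claim follows because $(1+e^{-1})/2<\frac34$.
\end{proof}

Let $Q_m=\{(t,d)\in\X:|t|\le m,\ |d|\le m\}$. The second estimate says that
all points of $Q_m$ share a common part of their future. It is proved in
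Section \ref{app-lower}.

\begin{lemma}[Lower bound]\label{lower}
There is a p.m.\ $\nu$ on $\X$ with the following property. For every integer
$m\ge1$ there is $\varepsilon\in(0,1]$ such that
$P^m(s,\cdot)\ge\varepsilon\nu$ for all $s\in Q_m$.
\end{lemma}

\subsection{Convergence to the invariant measure}
Let $\M_R$ be the set of p.m.'s $\mu$ on $\X$ with $\mu V\le R$.

\begin{proposition}\label{conv}
The kernel $P$ has a unique invariant p.m.\ $\phi$. For every $R\ge8C$ there
are an integer $m\ge1$ and $\gamma\in(0,1)$ such that
\begin{equation}\label{rate}
\|\mu P^k-\phi\|\le\rho_k:=(1-\gamma)^{\lfloor k/m\rfloor}
\qquad\text{for all }\mu\in\M_R,\ k\ge0 .
\end{equation}
In particular, $\|P^k(s,\cdot)-\phi\|\to0$ exponentially fast for every
$s\in\X$.
\end{proposition}

\begin{proof}
Fix $R\ge8C$. By Lemma \ref{drift},
\begin{equation}\label{class}
\mu\in\M_R\ \Longrightarrow\ \mu P\in\M_{7R/8}\subset\M_R .
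\end{equation}
Choose $m$ with $\{V\le2R\}\subset Q_m$, take $\varepsilon$ from Lemma
\ref{lower}, and put $\gamma=\varepsilon/8$. If $\mu\in\M_R$, Markov's
inequality gives $\mu(Q_m)\ge\frac12$, whence $\mu P^m\ge\gamma\nu$. We may
therefore write
\[
\mu P^m=\gamma\nu+(1-\gamma)\mu'
\]
with $\mu'$ a p.m. By \eqref{class}, $\mu'V\le\frac78R/(1-\gamma)\le R$, so
$\mu'$ is again in $\M_R$. Thus, for $\mu_1,\mu_2\in\M_R$,
\[
(\mu_1-\mu_2)P^m=(1-\gamma)(\mu_1'-\mu_2'),\qquad\mu_1',\mu_2'\in\M_R,
\]
and by iteration
\begin{equation}\label{forget}
\|\mu_1P^k-\mu_2P^k\|\le\rho_k .
\end{equation}

Taking $\mu_2=\mu_1P^j$ shows that $(\mu_1P^k)_k$ is Cauchy in total variation.
Its limit $\phi$ is an invariant p.m., and letting $j\to\infty$ gives
\eqref{rate}. Any two p.m.'s that integrate $V$ lie in a common $\M_R$, so by
\eqref{forget} the limit depends neither on $\mu_1$ nor on $R$. Each
$P(s,\cdot)$ integrates $V$ by Lemma \ref{drift}, which proves the last claim.
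Finally, if $\psi$ is an invariant p.m., then
$\psi(F)=\int P^k(s,F)\,\psi(ds)\to\phi(F)$ for every Borel set $F$, so
$\psi=\phi$.
\end{proof}

\subsection{The Mean BER}
Set
\[
p=\int_{\X}q\,d\phi .
\]
Let $R_0=\max\{8C,PV(S_0)\}$, which is finite. By \eqref{class},
$\E V(S_j)\le R_0$ for all $j\ge1$. From now on $(\rho_k)$ is the summable
sequence that Proposition \ref{conv} provides for $R=2R_0$.

Let $1\le j\le k$, and let $H$ be $\mathcal F_j$-measurable with $0\le H\le2$
and $\E(H)=1$. The p.m.\ $\mu(F)=\E(H\one\{S_j\in F\})$ belongs to $\M_{2R_0}$,
and $\E(HI_k)=\mu P^{k-j}q$ by \eqref{markov}. Hence
\begin{equation}\label{key}
|\E(HI_k)-p|\le\rho_{k-j}.
\end{equation}

\begin{corollary}\label{mean}
$\Prob_b(e)=p+O(1/K)$. In particular,
$\lim_{K\to\infty}\Prob_b(e)=\int_{\X}q\,d\phi$.
\end{corollary}

\begin{proof}
Take $H=1$ and $j=1$ in \eqref{key}, and sum over $1\le k<K$.
\end{proof}

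\subsection{The Conditional BER}

\begin{theorem}\label{main}
Under Assumptions 1 and 2, for both the One State and the Two States algorithm,
$\bar I_K\to p$ almost surely, and
\[
\lim_{K\to\infty}\Prob_b(e|\RU)=\lim_{K\to\infty}\Prob_b(e)=\int_{\X}q\,d\phi
\qquad\text{for $\pi$-a.e. }\RU .
\]
\end{theorem}

\begin{proof}
Let $0\le i<k$. Apply \eqref{key} with $j=i+1$, once to $H=1+I_i-\E(I_i)$ and
once to $H=1$. Subtracting,
\[
|\operatorname{Cov}(I_i,I_k)|\le2\rho_{k-i-1}.
\]
So $\operatorname{Var}(\bar I_K)=O(1/K)$, and Corollary \ref{mean} gives
$\E[(\bar I_K-p)^2]=O(1/K)$. It follows that $\sum_n(\bar I_{n^2}-p)^2$ has
finite mean, so $\bar I_{n^2}\to p$ almost surely. For $n^2\le K<(n+1)^2$ we
have $|\bar I_K-\bar I_{n^2}|\le2/n$, because $0\le I_k\le1$. Therefore
$\bar I_K\to p$ almost surely.

The input and the noise are independent. By Fubini's theorem, for $\pi$-a.e.\
fixed input, $\bar I_K\to p$ for almost every noise sequence. Since
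$0\le\bar I_K\le1$, we may integrate over the noise and obtain
$\Prob_b(e|\RU)\to p$.
\end{proof}

\begin{remark}
Proposition \ref{conv}, Corollary \ref{mean} and Theorem \ref{main} contain the
asymptotic results of \cite[Sections 4.1--4.3]{ff10}. The formulas for $q$ and
for the One State invariant measure are recovered in Section
\ref{app-explicit}.
\end{remark}

\begin{remark}
The proof also avoids two steps of \cite{ff10} that do not hold as written. The
drift computation there uses a bound on the density of $A_{k+1}$ that is
uniform in $(A_k,D_k)$ \cite[Section 5.6]{ff10}. But from $A_k=1$, $D_k=d$ we
get $T'=U+N-d-\frac12$, so $A_{k+1}$ concentrates at $1$ as $d\to+\infty$.
Also, \cite[Section 5.7]{ff10} gives full $\pi$-measure to a single orbit of
the shift, which is a countable set.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lower}}\label{app-lower}
Let $\lambda=\delta_1$ for the One State algorithm. For the Two States
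algorithm, let $\lambda$ be the uniform law on $J=[-\frac12,\frac12]$. We claim
that there is $c=c(m)\in(0,1]$ such that
\begin{equation}\label{onestep}
P\big((t,d),\cdot\big)\ge c\,\lambda\times\delta_{d'}
\qquad\text{whenever }(t,d)\in Q_m,\ |d'-d|\le1 .
\end{equation}
Choose $u,b\in\{0,1\}$ with $d'=d+b-u$. For the One State algorithm the event
$\{U=u,\,B=b\}$ has positive probability, and there are finitely many cases, so
\eqref{onestep} holds.

For the Two States algorithm, \eqref{L} gives $L_0+L_1<-1$. Hence $L_b\in J$
forces $L_b>L_{1-b}$, and then $B=b$ and $T'=(2b-1)L_b$ by \eqref{T}. So, for
every Borel set $M\subset J$,
\[
P\big((t,d),M\times\{d'\}\big)\ge\tfrac12\,
\Prob\big((2b-1)L_b\in M\,\big|\,U=u\big).
\]
Given $U=u$, the variable $L_b$ is Gaussian with variance $\sigma^2$. Its mean
is bounded on $Q_m$, where $\alpha$ stays away from $0$ and $1$. Its density is
therefore bounded below on $J$, uniformly on $Q_m$. This proves
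\eqref{onestep}.

Now move $d$ to $0$ by unit steps and keep it there, for $m$ steps in all. Each
measure $\lambda\times\delta_{d'}$ met on the way is carried by $Q_m$, so
\eqref{onestep} applies $m$ times. The lemma follows with
$\nu=\lambda\times\delta_0$ and $\varepsilon=c^m$.\qed

\subsection{Explicit form of the limit}\label{app-explicit}
The formulas below are those of \cite{ff10}; they were not used above. Let
$G(x)=\Prob(N>x)=\frac12\operatorname{erfc}\big(x/(\sigma\sqrt2)\big)$.

Both decoders set $\UE_k=1$ exactly when $Y_{k+1}-\XE_k=U+N-d$ exceeds a
threshold $\theta$. For the One State algorithm, $\theta=\frac12$. For the Two
States algorithm, put $\zeta=f_1/f_0=\exp((Y_{k+1}-\XE_k-\frac12)/\sigma^2)$.
The inequality in \eqref{bit} becomes
\[
(1-\alpha)e^{-1/\sigma^2}\zeta+2\alpha-1-\alpha/\zeta>0 .
\]
The left side increases with $\zeta>0$ and has a unique zero $\zeta_\alpha$, so
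$\theta=\frac12+\sigma^2\log\zeta_\alpha$. In both cases
\[
q(t,d)=\tfrac12\big[G(d+\theta)+G(1-d-\theta)\big].
\]

For the One State algorithm, $D_k$ moves from $d$ to $d+1$ with probability
$\frac12G(d+\frac12)$, moves to $d-1$ with probability $\frac12G(\frac12-d)$,
and otherwise stays at $d$. Let $\Phi_d=\phi(\{(1,d)\})$. The identity
$\phi P=\phi$ on the set $\{d<i\}$ gives
$\Phi_{i-1}G(i-\frac12)=\Phi_iG(\frac12-i)$ for every $i\in\Z$. Hence
\[
\Phi_d=\Phi_0\prod_{i=1}^{|d|}\frac{G(i-\frac12)}{G(\frac12-i)},\qquad
p=\frac12\sum_{d\in\Z}\Phi_d\big[G(d+\tfrac12)+G(\tfrac12-d)\big],
\]
where $\Phi_0$ is fixed by $\sum_d\Phi_d=1$.

\end{document}
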